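\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ah}{A_{\mathrm{hom}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Monotone Runs Identify the Brownian Scales\\ of Scalar Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindner, Schmei\ss{}er, Trolldenier and Wegener proposed to subsample multiscale data at step sizes $\delta$ for which the mean length $L(\delta)$ of monotone runs is close to $2$. They proved that $L(\delta)\to2$ as $\delta\to0$ for ergodic SDEs with additive noise. Using the criterion requires the converse implication. We prove a converse for positive recurrent and for reversible periodic scalar diffusions. At every single step size, $2-L(\delta)$ is comparable to the mean squared total variation distance between the transition law, in rank coordinates, and a Gaussian law centered at the starting point. The constants are absolute: no scale separation, ellipticity bound or mixing rate enters. In the periodic case, the area between the curve $L$ and the level $2$, on a logarithmic axis, is comparable to a relative entropy that dominates the homogenization error. Runs also control the bias of the diffusion estimator based on absolute increments, whereas they do not control that of the quadratic variation. This leads to a selection rule that is consistent for Langevin dynamics with a bounded, homogenizing microstructure of unknown form and scale.
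\end{abstract}

\noindent\textbf{AMS-Classification:} 60J60, 62M05, 34B27, 35B27

\section{Introduction}

An effective stochastic differential equation (SDE) usually describes a system only on a limited range of time scales, and this range has to be found from the data. We study data generated by a scalar diffusion
\begin{equation}\label{eqSDE}
\mathrm{d}X_t=F(X_t)\dd t+A(X_t)\dd W_t
\end{equation}
whose coefficients may oscillate on any number of scales. The standard example is Langevin dynamics, where $A$ is constant and $F=-V'$ for a rough potential $V$. Such a process looks like a Brownian motion with diffusion constant $A$ at very small step sizes. It may look like a Brownian motion with a much smaller constant at larger step sizes, and like neither in between.

For two-scale models, classical estimators recover the homogenized coefficients only after subsampling at a rate that depends on the scale separation parameter \cite{PS07,PPS09,ABT10}. Filtering \cite{AGPSZ23,GZ23} and the extrema quadratic variation \cite{MP19} are alternatives, also justified in a scale separation limit. Lindner, Schmei\ss{}er, Trolldenier and Wegener \cite{LSTW26} suggested a criterion that refers to no such limit. A \emph{monotone run} of $(X_{n\delta})_{n\in\N_0}$ is a maximal block of increments of equal sign. They show that, for additive noise, run lengths become geometric with parameter $1/2$ as $\delta\to0$, and that under ergodicity their mean $L(\delta)$ tends to $2$. They then select step sizes with $L(\delta)\approx2$.

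Their theorems say that $L\approx2$ is necessary for Brownian behavior. The method needs it to be sufficient, at a step size that is not small compared with the microstructure. This is far from clear, because $1/L$ is just the probability of a turning point, one number computed from the order of three observations. The turning rate has been studied in ordinal time series analysis, mainly for independent, Gaussian and linear models \cite{BS07,Ban23}. Results on what a fixed step size reveals about a scalar diffusion use the transition density or its eigenfunctions \cite{AS02,GHR04}. We know of no earlier converse for the run criterion, even in the case of exact equality $L(\delta)=2$.

Runs are unchanged by increasing transformations of the data, so a converse can only hold up to such a transformation. Let $U$ be obtained from $X$ by applying the distribution function of the invariant measure. Our main result is that
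\[
2-L(\delta)\;\asymp\;\E\Bigl[d_{\mathrm{TV}}\bigl(\operatorname{Law}(U_\delta-U_0\mid U_0),\,\mathcal N(0,\sigma_\delta(U_0)^2)\bigr)^2\Bigr]
\]
for every $\delta>0$, with an explicit $\sigma_\delta$ and with constants that depend on neither $\delta$ nor the coefficients. In particular, $L(\delta)=2$ for one $\delta$ forces $X$ to be an increasing function of a Brownian motion. For periodic coefficients we also prove
\[
\int_0^\infty\bigl(2-L(\delta)\bigr)\frac{\mathrm{d}\delta}{\delta}\;\asymp\;\KL(\text{speed measure}\,\|\,\text{scale measure}),
\]
and we bound the change of the mean absolute increment between two step sizes in terms of $L$.

The proofs draw on several known ideas. Exchanging scale and speed measure, see e.g.\ \cite{AOW19}, turns the mean sign of an increment into the derivative of a time-integrated heat kernel diagonal. We use the Davies--Harrell representation of a Green's function by its diagonal \cite{DH87} and Combes--Thomas weights \cite{CT73}. Killip and Vi\c{s}an \cite{KV19} showed that the diagonal Green's function, as an element of $H^1$, stably determines a small Schr\"odinger potential in $H^{-1}$. We need an analogue at a fixed time and without smallness, and we obtain it from a positivity argument in the spirit of \cite{Mer65}. The integral formula is related to Kotani's identities \cite{Kot84}, to the Szeg\H{o} theorem for strings \cite{BD20}, and to square function characterizations of weights \cite{FKP91}.

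Section~\ref{secResults} contains the analytical results, which are stated in Subsection~\ref{subsecMain} and proved in Subsection~\ref{subsecProofs}. Section~\ref{secMethod} turns them into a selection rule and proves its consistency. Section~\ref{secApp} treats Langevin dynamics and shows why the quadratic variation has to be replaced. Elementary estimates for Green's functions are collected in Appendix~\ref{secAppendix}.

\section{Analytical results}\label{secResults}

In this section and in the appendix, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$. Total variation distance is the supremum over events of the difference of probabilities. The scale density and the speed measure of \eqref{eqSDE} are
\[
s'(x)\coloneqq\exp\Bigl(-2\int_0^x\frac{F}{A^2}\Bigr),\qquad \mu(\mathrm{d}x)=\mu'(x)\dd x\propto\frac{\mathrm{d}x}{A(x)^2s'(x)}.
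\]

\begin{assumption}\label{assMain}
The functions $F$ and $A>0$ are locally Lipschitz continuous on $\R$, and one of the following holds.
\begin{itemize}
\item[(E)] We have $\int_{-\infty}^0s'=\int_0^\infty s'=\infty$, the measure $\mu$ is finite and normalized to mass $1$, and $X_0\sim\mu$.
\item[(P)] The functions $F$, $A$ and $s'$ have a common period $\ell$, the normalization is $\mu([0,\ell))=1$, and $X_0\sim\mu|_{[0,\ell)}$.
\end{itemize}
\end{assumption}

Case (E) is positive recurrence. Case (P) is the usual setting of periodic homogenization, with arbitrary period and arbitrary structure within a period. The Lipschitz constants appear in no estimate.

Put $\Psi(x)\coloneqq\mu((-\infty,x])$ in case (E) and $\Psi(x)\coloneqq\int_0^x\mu'$ in case (P). The \emph{rank process} $U_t\coloneqq\Psi(X_t)$ takes values in $I=(0,1)$ or $I=\R$, respectively, and $U_0$ is uniform on $(0,1)$. Its generator is
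\begin{equation}\label{eqGen}
f\mapsto(f'/r)',\qquad r(\Psi(x))\coloneqq\frac{2}{A(x)^2\mu'(x)^2}.
\end{equation}
The function $r$ is positive and continuous, and it is $1$-periodic in case (P). The process $U$ has a positive, continuous and symmetric transition density $q_t(u,v)$ with respect to Lebesgue measure \cite[Section 4.11]{IM65}. We define
\[
L(\delta)\coloneqq\frac1{P\bigl((X_\delta-X_0)(X_{2\delta}-X_\delta)<0\bigr)}.
\]
By the ergodic theorem, this is the almost sure limit of the mean length of the first $j$ runs as $j\to\infty$; see the proof of \cite[Theorem 2.3]{LSTW26}.

\subsection{What the mean length of monotone runs determines}\label{subsecMain}

The mass transported upwards across the level $u$ in one step, and the associated length, are
\[
J_\delta(u)\coloneqq\iint_{a<u<b}q_\delta(a,b)\dd a\dd b,\qquad\sigma_\delta(u)\coloneqq\sqrt{2\pi}\,J_\delta(u).
\]
If $U$ is a Brownian motion, then $\sigma_\delta$ is the standard deviation of an increment. Let $d_\delta(u)$ be the total variation distance between $q_\delta(u,\cdot)$ and $\mathcal N(u,\sigma_\delta(u)^2)$.

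\begin{theorem}[Converse of the run criterion]\label{thmConverse}
Under Assumption~\ref{assMain}, the following holds for every $\delta>0$.
\begin{itemize}
\item[(i)] We have $L(\delta)\le2$ and
\[
\tfrac18\bigl(2-L(\delta)\bigr)\le\E\bigl[d_\delta(U_0)^2\bigr]\le C\bigl(2-L(\delta)\bigr).
\]
\item[(ii)] For $n\in\N$, the expected total variation distance between the conditional law of $(U_{j\delta}-U_{(j-1)\delta})_{j=1}^n$ given $U_0$ and $\mathcal N(0,\sigma_\delta(U_0)^2)^{\otimes n}$ is at most $Cn^2\sqrt{2-L(\delta)}$.
\item[(iii)] For $t\in[\delta/2,2\delta]$ we have $2-L(t)\asymp2-L(\delta)$.
\item[(iv)] Equality $L(\delta)=2$ holds if and only if $r$ is constant, that is, $U-U_0$ is a multiple of a Brownian motion. For constant $A$ this means $F\equiv0$.
\end{itemize}
\end{theorem}

By (iii), a value of $L$ close to $2$ is never an accidental crossing. The next result concerns the whole curve.

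\begin{theorem}[Area under the run curve]\label{thmArea}
In case (P), let $\nu$ be the probability measure on $[0,\ell)$ with density proportional to $s'$, and regard $\mu$ as a probability measure on $[0,\ell)$. Then
\[
\int_0^\infty\bigl(2-L(\delta)\bigr)\frac{\mathrm{d}\delta}{\delta}\;\asymp\;\KL(\mu\,\|\,\nu)\coloneqq\int\log\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\dd\mu .
\]
\end{theorem}

We now return to the original coordinate. The quantities targeted by the estimators based on absolute and on squared increments are
\[
\cA_1(\delta)\coloneqq\sqrt{\frac{\pi}{2\delta}}\;\E|X_\delta-X_0|,\qquad\cA_2(\delta)\coloneqq\sqrt{\frac{\E(X_\delta-X_0)^2}{\delta}}.
\]
In case (P), $X_t/\sqrt t$ converges in law to $\mathcal N(0,\Ah^2)$ as $t\to\infty$, where $\Ah^2=2\ell^2/\int_0^1r$ \cite{BLP78}.

\begin{theorem}[Runs control the bias]\label{thmBias}
Suppose that Assumption~\ref{assMain} holds and $\cA_2(\delta)<\infty$. Then
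\begin{align}
|\cA_1(\delta')-\cA_1(\delta)|&\le C\cA_2(\delta)\sqrt{2-L(\delta)}&&\text{for }\delta\le\delta'\le2\delta,\label{eqBias1}\\
|\cA_1(\delta')-\cA_1(\delta)|&\le C\cA_2(\delta)\int_\delta^{\delta'}\sqrt{2-L(t)}\,\frac{\mathrm{d}t}{t}&&\text{for }\delta'\ge2\delta.\label{eqBias2}
\end{align}
In case (P), \eqref{eqBias2} also holds for $\delta'=\infty$ with $\cA_1(\infty)\coloneqq\Ah$.
\end{theorem}

The corresponding statement for the increments of $\cA_2$ is false, see Subsection~\ref{subsecQV}.

\begin{remark}[Hidden variables]\label{remHidden}
The observed process must itself be a diffusion. The position of a stationary damped harmonic oscillator driven by white noise has $L(0+)=\infty$ and $L(\infty)=3/2$. Its run curve therefore crosses $2$, although the process is not a function of a Brownian motion. So Theorem~\ref{thmConverse} does not extend to components of general multidimensional SDEs.
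\end{remark}

\subsection{Derivation of the analytical results}\label{subsecProofs}

We first show that $2-L(\delta)\asymp\|J_\delta'\|^2$. The main task is then an inverse problem: where $J_\delta$ is nearly constant, $r$ must be nearly constant in a weak norm. We solve it locally, on the length scale $J_\delta$ itself, and add up the local estimates.

In case (P) we repeatedly use the following fact. If an integrand is invariant under a simultaneous shift of all variables by a period, it does not matter which variable is restricted to one period.

\begin{lemma}\label{lemDeficit}
Let $m_t(u)\coloneqq\int_I\sgn(v-u)q_t(u,v)\dd v$. Then $J_t'=m_t$, $\cA_2(2t)\le\cA_2(t)$, and
\begin{equation}\label{eqDeficit}
L(t)=\frac2{1+\|m_t\|^2},\qquad\text{so that}\qquad\|m_t\|^2\le2-L(t)\le2\|m_t\|^2.
\end{equation}
For measurable $f\ge0$, assumed $1$-periodic in case (P),
\begin{equation}\label{eqCross}
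\E\Bigl|\int_{U_0}^{U_t}f(u)\dd u\Bigr|=2\int_0^1J_tf\dd u.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi(u,v)$ be $\sgn(v-u)$ or, if $\cA_2(t)<\infty$, $\Psi^{-1}(v)-\Psi^{-1}(u)$. Since $\xi$ is antisymmetric and $q_t$ is symmetric,
\[
\E\bigl[\xi(U_0,U_t)\xi(U_t,U_{2t})\bigr]=-\int_0^1\Bigl(\int_I\xi(u,v)q_t(u,v)\dd v\Bigr)^2\mathrm{d}u.
\]
For the first choice the left side equals $1-2/L(t)$, which gives \eqref{eqDeficit}. The second choice gives $\cA_2(2t)\le\cA_2(t)$. Identity \eqref{eqCross} is Fubini's theorem. For $a<b$,
\[
J_t(b)-J_t(a)=\int_a^b\bigl(P_u(U_t>b)-P_u(U_t<a)\bigr)\dd u=\int_a^bm_t\dd u,
\]
because the transitions inside $(a,b)$ cancel by symmetry.
\end{proof}

For a positive, locally bounded function $\rho$ on an open interval, set
\[
Q_z(\psi)\coloneqq\int|\psi'|^2+z\rho|\psi|^2 .
\]
Let $G^\rho_z$, $z\notin(-\infty,0]$, be the Green's function of $-\partial^2+z\rho$ on the completion of $C_c^\infty$ with respect to $Q_1$. It is symmetric and analytic in $z$, and it has the form $\psi_-(u\wedge v)\psi_+(u\vee v)$, where $\psi_\pm''=z\rho\psi_\pm$ and $\psi_-'\psi_+-\psi_-\psi_+'=1$. For $\lambda>0$,
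\begin{equation}\label{eqVar}
G^\rho_\lambda(u,u)=\max_\psi\frac{|\psi(u)|^2}{Q_\lambda(\psi)},\qquad G^\rho_\lambda(u,v)=\int_0^\infty e^{-\lambda t}p_t(u,v)\dd t.
\end{equation}
Here $p_t$ is the transition density, with respect to $\rho\dd v$, of the diffusion with generator $\rho^{-1}\partial^2$ killed at the endpoints. It is a positive semidefinite kernel, and $p_t(u,u)$ is nonincreasing in $t$ \cite[Section 4.11]{IM65}. We write $G_z\coloneqq G_z^r$ and
\[
g_\delta(u)\coloneqq G_{1/\delta}(u,u),\qquad\tilde m_\delta\coloneqq\frac1\delta\int_0^\infty e^{-t/\delta}m_t\dd t.
\]
Let $\Sigma\coloneqq\{|z|\ge1,\ |\arg z|\le3\pi/4\}$, and let $\Gamma$ be its boundary, oriented by increasing argument.

\begin{lemma}\label{lemDual}
For $\lambda,t>0$ and $u\ne v$,
\begin{gather}
\lambda\int_0^\infty e^{-\lambda s}q_s(u,v)\dd s=-\partial_u\partial_vG_\lambda(u,v),\label{eqLaplace}\\
J_t(u)=\frac1{2\pi i}\int_\Gamma e^{zt}G_z(u,u)\frac{\mathrm{d}z}z,\qquad q_t(u,v)=-\frac1{2\pi i}\int_\Gamma e^{zt}\partial_u\partial_vG_z(u,v)\frac{\mathrm{d}z}z.\label{eqContour}
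\end{gather}
The map $t\mapsto J_t(u)$ is increasing and concave, $g_\delta'=\tilde m_\delta$, and $J_\delta/3\le g_\delta\le2J_\delta$.
\end{lemma}

\begin{proof}
For $z=\lambda$ we can take $\psi_\pm$ positive. They are convex, and they vanish at the right and the left end of $I$, respectively. Hence $\varphi_\pm\coloneqq\mp\psi_\pm'$ are positive solutions of $(\varphi'/r)'=\lambda\varphi$, with $\varphi_-$ increasing and $\varphi_+$ decreasing. The endpoints are inaccessible for $U$, so such solutions are unique up to factors and they form the resolvent density \cite[Sections 4.6 and 4.11]{IM65}. Their Wronskian is $(\varphi_-'\varphi_+-\varphi_-\varphi_+')/r=\lambda$. This proves \eqref{eqLaplace}. Integration over $a<u<b$ gives
\[
\lambda\int_0^\infty e^{-\lambda t}J_t(u)\dd t=G_\lambda(u,u),
\]
and so $g_\delta'=\tilde m_\delta$. By Lemma~\ref{lemGreen}(a),(b), the transforms grow at most polynomially on $\Sigma$. As $J_t(u)$ and $q_t(u,v)$ are continuous in $t>0$, Laplace inversion yields \eqref{eqContour}.

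Comparison with \eqref{eqVar} shows that $J_t(u)=\int_0^tp_s(u,u)\dd s$. Since the integrand is nonincreasing, $J_t$ is concave in $t$ and $e^{-1}J_\delta\le g_\delta\le\sum_{j\ge0}e^{-j}J_\delta$.
\end{proof}

Fix $\delta$ and write $g=g_\delta$. We treat fixed and exponentially distributed step sizes together, by letting
\begin{equation}\label{eqPairs}
(J,m)\quad\text{denote either}\quad(J_\delta,m_\delta)\quad\text{or}\quad(g_\delta,\tilde m_\delta).
\end{equation}
In both cases $J'=m$, $|m|\le1$ and $J/3\le g\le2J$. Define a coordinate $\theta$ by $\mathrm{d}\theta=\mathrm{d}u/g$. It maps $I$ onto $\R$; in case (E) this follows from $g(u)\le\min(u,1-u)$. We regard functions of $u$ also as functions of $\theta$. Note that $\partial_\theta\log g=\tilde m_\delta\in[-1,1]$. With an absolute constant $\kappa\in(0,1)$, to be chosen in Lemma~\ref{lemLocal}, the local size of $m$ is measured by
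\[
\omega(\theta)^2\coloneqq\int_\R e^{-\kappa|\theta-\theta'|}m(\theta')^2\dd\theta'.
\]
The density $g=\mathrm{d}u/\mathrm{d}\theta$ may grow faster than this kernel decays. The next bound holds nevertheless, because that growth is itself governed by $m$.

\begin{lemma}\label{lemAverage}
We have $\|\omega\|\le C\|m\|$, where both norms are taken with respect to $\mathrm{d}u$.
\end{lemma}

\begin{proof}
Let $f\coloneqq\sqrt J$. Then $(\partial_\theta f)^2=m^2g^2/(4J)\le m^2g$. Since $|m|\le1$,
\[
m(\theta')^2g(\theta)\le4m(\theta')^2f(\theta')^2+4\bigl(f(\theta)-f(\theta')\bigr)^2.
\]
Multiply by $e^{-\kappa|\theta-\theta'|}$ and integrate. Using $\int(f(\theta+y)-f(\theta))^2\dd\theta\le y^2\int(\partial_\theta f)^2\dd\theta$, on $\R$ or on a period, we obtain $\int\omega^2g\dd\theta\le C\int m^2g\dd\theta$.
\end{proof}

Call a bounded, piecewise continuous function $\rho\colon\R\to(0,\infty)$ \emph{regular} if
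\[
\tfrac14\le\int_u^{u+40}\rho\le10^5\qquad\text{for all }u\in\R.
\]
By Lemma~\ref{lemGreen}(c), there is an absolute $\gamma\in(0,1]$ such that, for regular $\rho$,
\begin{equation}\label{eqDecay}
|\partial_u^a\partial_v^bG_z^\rho(u,v)|\le C|z|^{a+b}e^{-\gamma|u-v|},\qquad z\in\Sigma,\ a,b\in\{0,1\},\ u\ne v.
\end{equation}
Let $J^\rho$ be the analogue of $J$ for $\delta=1$. That is, $J^\rho(u)=(2\pi i)^{-1}\int_\Gamma e^zG^\rho_z(u,u)\dd z/z$ in the first case of \eqref{eqPairs}, and $J^\rho(u)=G_1^\rho(u,u)$ in the second. A bar refers to $\rho\equiv1$. Thus $\bar G_z(u,v)=e^{-\sqrt z|u-v|}/(2\sqrt z)$, and $\bar J$ equals $\pi^{-1/2}$ or $1/2$.

\begin{lemma}[Stability of the inverse problem]\label{lemInverse}
There is an absolute $\beta\in(0,\gamma/4]$ with the following property. If $\rho=1+h$ is regular, $h$ has compact support, and $w(u)\coloneqq e^{-\beta\sqrt{1+u^2}}$, then
\[
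\|wh\|_{H^{-1}(\R)}\le C\|w(J^\rho-\bar J)\|_{H^1(\R)}.
\]
\end{lemma}

\begin{proof}
The functions $\rho_\tau\coloneqq1+\tau h$, $\tau\in[0,1]$, are regular. The resolvent identity reads
\begin{equation}\label{eqResolvent}
G_z^{\rho_\tau}(u,v)-G_z^{\rho_{\tau'}}(u,v)=-z(\tau-\tau')\int G_z^{\rho_{\tau'}}(u,y)h(y)G_z^{\rho_\tau}(y,v)\dd y.
\end{equation}
Differentiating in $\tau$ on the diagonal gives $\bar J-J^\rho=Kh$ with $K\coloneqq\int_0^1K_\tau\dd\tau$, where $K_\tau$ has the kernel
\[
\frac1{2\pi i}\int_\Gamma e^zG_z^{\rho_\tau}(u,v)^2\dd z\qquad\text{or}\qquad G_1^{\rho_\tau}(u,v)^2.
\]

We claim that every $K_\tau$ is positive semidefinite. In the second case this is the Schur product theorem. In the first case, $G_\lambda^{\rho_\tau}(u,v)^2$ is the Laplace transform of $t\mapsto\int_0^tp_s(u,v)p_{t-s}(u,v)\dd s$, which is positive semidefinite by the same theorem. So the contour integral with $e^{zt}$ in place of $e^z$ has a nonnegative quadratic form for almost all $t$, and by continuity for $t=1$.

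The Fourier transform of $\bar G_z(\cdot,0)^2$ is $z^{-1/2}(4z+\xi^2)^{-1}$. Therefore $K_0$ is the Fourier multiplier
\[
\frac14\int_0^1\frac{e^{-\xi^2s/4}}{\sqrt{\pi(1-s)}}\dd s\qquad\text{or}\qquad\frac1{4+\xi^2},
\]
and both are at least $c/(1+\xi^2)$.

We use the kernel norms $[\cdot]_\gamma$ of Lemma~\ref{lemKernel}. By \eqref{eqDecay}, \eqref{eqResolvent} and $\int_y^{y+1}|h|\le C$, we have $[G_z^{\rho_\tau}-\bar G_z]_{\gamma/2}\le C\tau|z|^3$. Since $e^z$ decays exponentially along $\Gamma$, it follows that $[K_\tau]_\gamma\le C$ and $[K_\tau-K_0]_{\gamma/2}\le C\tau$. By Lemma~\ref{lemKernel}, $K_\tau$ retains half of the coercivity of $K_0$ on $H^{-1}$ for all $\tau$ below an absolute constant. The remaining $K_\tau$ are nonnegative. Hence
\[
\langle f,Kf\rangle\ge c\|f\|_{H^{-1}}^2
\]
for all real, bounded, compactly supported $f$.

Finally, $w(u)/w(v)-1$ and its derivatives $\partial_u$, $\partial_v$, $\partial_u\partial_v$ are bounded in modulus by $\beta(1+|u-v|)e^{\beta|u-v|}$. Thus $[wKw^{-1}-K]_{\gamma/2}\le C\beta$, and
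\[
\langle wh,wKh\rangle\ge(c-C\beta)\|wh\|_{H^{-1}}^2.
\]
Choose $\beta$ such that $C\beta\le c/2$, and bound the left side by $\|wh\|_{H^{-1}}\|wKh\|_{H^1}$.
\end{proof}

The coefficient $r$ need not be regular. The next proof shows that, after rescaling, it is regular on a long window wherever $\omega$ is small.

\begin{lemma}[Local converse]\label{lemLocal}
Let $\kappa\coloneqq\beta/12$. For either pair in \eqref{eqPairs}, all $u_0\in I$ and all $t\in[\delta/2,2\delta]$,
\begin{align}
\int_{|\theta-\theta(u_0)|\le1}\bigl(d_t^2+\tilde m_\delta^2\bigr)\dd\theta&\le C\omega(u_0)^2,\label{eqLocal1}\\
\Bigl|\frac{J_t(u_0)}{\sqrt t}-\frac{J_\delta(u_0)}{\sqrt\delta}\Bigr|&\le C\omega(u_0)\frac{J_\delta(u_0)}{\sqrt\delta}.\label{eqLocal2}
\end{align}
\end{lemma}

\begin{proof}
Replacing $U_t$ by $(U_{\delta t}-u_0)/b$ preserves the form \eqref{eqGen} of the generator and divides $J$ and $g$ by $b$. It leaves $m$, $d$, $\omega$ and differences of $\theta$ unchanged. We may therefore assume that $\delta=1$, $u_0=0=\theta(0)$ and $J(0)=\bar J$.

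Let $\eta_0$ be a small absolute constant. If $\omega(0)>\eta_0$, both claims follow from $d_t,|\tilde m_1|\le1$ and $J_t\le2J_1$. Otherwise it suffices to prove them with $\omega(0)$ replaced by an arbitrary $\eta\in(0,\eta_0]$ with $\eta\ge\omega(0)$. Define $R$ by $e^{-\beta R}=\eta$. We take $\eta_0$ so small that $R\ge100$.

\emph{Step 1: a window on which $g\asymp1$.} We have $|\partial_\theta\log J|\le2|m|$. For $|\theta|\le12R$, the Cauchy--Schwarz inequality gives
\[
|\log(J/\bar J)|\le2\eta\kappa^{-1/2}e^{\kappa|\theta|/2}\le2\sqrt{\eta/\kappa}\le\tfrac1{10}
\]
if $\eta_0$ is small. Hence $1/6\le g\le2$ on this range. The range therefore contains all $|u|\le2R$, and for these $\kappa|\theta(u)|\le\beta|u|/2$. It follows that $\int_{-2R}^{2R}m^2e^{-\beta|u|/2}\dd u\le2\eta^2$ and $|J(u)-\bar J|\le C\eta e^{\beta|u|/4}$. Thus
\begin{equation}\label{eqWindow}
\|w(J-\bar J)\|_{H^1(-R,R)}\le C\eta.
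\end{equation}

\emph{Step 2: regularity.} Let $|u|\le R+2$. Testing \eqref{eqVar} with a tent function of half-width $8$ gives
\[
\frac12\le\frac1{g(u)}\le\frac14+\int_{u-8}^{u+8}r.
\]
The function $\psi\coloneqq G_1(\cdot,u)$ is convex and monotone on each side of $u$, and its derivative jumps by $-1$ at $u$. So it is $1$-Lipschitz, and $\psi\ge1/12$ within distance $1/12$ of $u$. Since $Q_1(\psi)=g(u)\le2$, we get $\int_{u-1/12}^{u+1/12}r\le288$. These two bounds show that
\[
\rho\coloneqq1+h,\qquad h\coloneqq(r-1)\mathbf 1_{[-R,R]},
\]
is regular.

\emph{Step 3: truncation.} For $|u|,|v|<R$, Green's formula gives
\[
(G_z-G^\rho_z)(u,v)=\Bigl[\partial_yG_z(y,v)\,G_z^\rho(u,y)-G_z(y,v)\,\partial_yG_z^\rho(u,y)\Bigr]_{y=-R}^{y=R}.
\]
By Steps 1 and 2 and Lemma~\ref{lemGreen}(a),(b), we have $|\partial_y^a\partial_v^bG_z(y,v)|\le C|z|^{a+b}$ here. Together with \eqref{eqDecay} this yields
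\begin{equation}\label{eqTrunc}
|\partial_u^a\partial_v^b(G_z-G_z^\rho)(u,v)|\le C|z|^3e^{-\gamma(R-|u|)},\qquad z\in\Sigma,\ a,b\in\{0,1\}.
\end{equation}
Hence $J-J^\rho$ and its derivative are bounded by $Ce^{-\gamma(R-|u|)}$ on $(-R,R)$. Outside this interval, $J^\rho$ and its derivative are bounded by $C$, by \eqref{eqDecay}. Since $\beta\le\gamma/4$, \eqref{eqWindow} implies
\[
\|w(J^\rho-\bar J)\|_{H^1(\R)}\le C\eta+Ce^{-\beta R}\le C\eta.
\]
Lemma~\ref{lemInverse} now gives $\|wh\|_{H^{-1}}\le C\eta$. Put $f_0\coloneqq(1-\partial^2)^{-1}(wh)$ and $f_1\coloneqq-f_0'$. Then $wh=f_0+f_1'$, the function $f_1$ is continuous, and $\|f_0\|_{L^2(\R)}+\|f_1\|_{L^2(\R)}\le C\eta$.

\emph{Step 4: comparison with Brownian motion.} Let $|u|\le2$ and $a\in\{0,1\}$. By \eqref{eqResolvent},
\[
(\partial_u\partial_v)^a(G_z^\rho-\bar G_z)(u,v)=-z\int Y(f_0+f_1')\dd y,\qquad Y(y)\coloneqq\frac{\partial_u^a\bar G_z(u,y)\,\partial_v^aG_z^\rho(y,v)}{w(y)}.
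\]
For $y\notin\{u,v\}$, \eqref{eqDecay} gives $|Y|+|Y'|\le C|z|^3e^{-\gamma|v|/2}e^{-\gamma|y|/4}$. If $a=0$, then $Y$ is continuous. If $a=1$, it jumps at $u$ and $v$. Integrating by parts and adding \eqref{eqTrunc}, we obtain for $|v|<R$, $v\ne u$,
\begin{align*}
|(G_z-\bar G_z)(u,u)|&\le C|z|^4\eta,\\
|\partial_u\partial_v(G_z-\bar G_z)(u,v)|&\le C|z|^4\Bigl(e^{-\gamma|v|/2}\bigl(\eta+|f_1(u)|+|f_1(v)|\bigr)+e^{-\gamma R}\Bigr).
\end{align*}
Insert these bounds in \eqref{eqContour}, with $t\in[1/2,2]$. The first gives $|J_t(u)-\sqrt{t/\pi}|\le C\eta$. This proves \eqref{eqLocal2}, and it shows that $|\sigma_t(u)-\sqrt{2t}|\le C\eta$. Since $Re^{-\gamma R}\le C\eta$, the second gives
\[
\int_{-R}^R|q_t(u,v)-\bar q_t(u,v)|\dd v\le C\bigl(\eta+|f_1(u)|\bigr),
\]
where $\bar q_t(u,\cdot)$ is the density of $\mathcal N(u,2t)$. The total variation distance of the two laws equals $\int(\bar q_t-q_t)^+$, and $\bar q_t(u,\cdot)$ has mass at most $C\eta$ outside $(-R,R)$. Hence $d_t(u)\le C(\eta+|f_1(u)|)$.

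The same argument at $z=1$ compares the probability density \eqref{eqLaplace} with the symmetric density $e^{-|u-v|}/2$. It gives $|\tilde m_1(u)|\le C(\eta+|f_1(u)|)$. Finally, $|\theta|\le1$ implies $|u|\le2$ and $\mathrm{d}\theta\le6\dd u$. Squaring and integrating proves \eqref{eqLocal1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmConverse}]
Integrate \eqref{eqLocal1} over $u_0\in(0,1)$. On a $\theta$-interval of length $1$, the function $g$ varies by a factor of at most $e$. Fubini's theorem and Lemma~\ref{lemAverage}, applied to both pairs, therefore give
\[
\|d_t\|^2+\|\tilde m_\delta\|^2\le C\min\bigl(\|m_\delta\|^2,\|\tilde m_\delta\|^2\bigr),\qquad t\in[\delta/2,2\delta].
\]
On the other hand $|m_t|\le2d_t$, because a Gaussian law is symmetric. With \eqref{eqDeficit}, this proves (i), (iii) and
\begin{equation}\label{eqEquiv}
2-L(\delta)\asymp\|\tilde m_\delta\|^2.
\end{equation}

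For (ii), note that $d_{\mathrm{TV}}(\mathcal N(0,\sigma^2),\mathcal N(0,\sigma'^2))\le|\log(\sigma/\sigma')|$. Replacing one transition at a time, we bound the expected distance by
\[
\sum_{j=0}^{n-1}\E\bigl[d_\delta(U_{j\delta})+|\log J_\delta(U_{j\delta})-\log J_\delta(U_0)|\bigr].
\]
By \eqref{eqCross} with $f=|m_\delta|/J_\delta$, we have $\E|\log J_\delta(U_\delta)-\log J_\delta(U_0)|\le2\|m_\delta\|$. By stationarity, modulo $1$ in case (P), the sum is at most $n\|d_\delta\|+n^2\|m_\delta\|$.

For (iv), let $\lambda=1/\delta$. From $\psi_-\psi_+=g$ and $(\log(\psi_-/\psi_+))'=1/g$ we get $\psi_\pm=\sqrt g\,e^{\mp\theta/2}$, up to reciprocal constant factors. Together with $\psi_\pm''=\lambda r\psi_\pm$, this gives
\begin{equation}\label{eqDH}
G_\lambda(u,v)^2=g(u)g(v)e^{-|\theta(u)-\theta(v)|},\qquad4\lambda rg^2=1-g'^2+2gg''.
\end{equation}
If $L(\delta)=2$, then $g$ is constant by \eqref{eqEquiv}, and so is $r$ by \eqref{eqDH}. The converse is clear. If $A$ and $r$ are constant, then so are $\mu'$ and $s'$, and hence $F\equiv0$.
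\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmArea}]
Let $\lambda=1/\delta$, $g=g_\delta$ and $m=\tilde m_\delta$, and define
\[
S(\lambda)\coloneqq\int_0^1\log(4\lambda g^2)\dd u.
\]
We show that $\lambda S'(\lambda)\asymp\|m\|^2$. Below, a dot and $*$ denote differentiation and convolution in $\theta$. Put $\phi(\theta)\coloneqq e^{-|\theta|}/2$ and $\zeta\coloneqq\phi*m$, so that $\zeta-\ddot\zeta=m$.

At fixed $u$, the resolvent identity gives $\partial_\lambda g(u)=-\int G_\lambda(u,v)^2r(v)\dd v$. By \eqref{eqDH} and $gg''=\dot m$,
\[
\lambda\partial_\lambda\log(4\lambda g^2)=1-\phi*(1-m^2+2\dot m)=\phi*m^2-2\dot\zeta.
\]
The right side is bounded, so we may differentiate $S$ under the integral. Integrating by parts over a period, with $\mathrm{d}u=g\dd\theta$ and $\dot g=mg$, we get
\begin{equation}\label{eqFlow}
\lambda S'(\lambda)=\int(\phi*m^2+2m\zeta)\,g\dd\theta.
\end{equation}
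Since $\zeta^2\le\phi*m^2\le\omega^2$, Lemma~\ref{lemAverage} bounds \eqref{eqFlow} by $C\|m\|^2$. For the lower bound, $g(\theta+y)\ge e^{-|y|}g(\theta)$ implies $\phi*g\ge g/2$. Hence $\int(\phi*m^2)g\dd\theta\ge\|m\|^2/2$. The other term is nonnegative because $|m|\le1$:
\[
\int m\zeta g\dd\theta=\int(\zeta-\ddot\zeta)\zeta g\dd\theta=\int\bigl(\zeta^2+\dot\zeta^2+m\zeta\dot\zeta\bigr)g\dd\theta\ge0.
\]
By \eqref{eqEquiv}, the integral in the theorem is therefore comparable to $S(\infty)-S(0+)$.

To find these limits, note that $\sqrt\lambda\,g(u)=G_1^{\rho}(0,0)$ for $\rho(y)\coloneqq r(u+y/\sqrt\lambda)$. These coefficients lie between $\min r$ and $\max r$. They converge weak-$*$ to the constant $r(u)$ as $\lambda\to\infty$, and to the constant $\int_0^1r$ as $\lambda\to0$. The functions $G_1^\rho(\cdot,0)$ are bounded in $H^1(\R)$, so along subsequences they converge weakly and locally uniformly, and every limit solves the limiting equation. Thus $4\lambda g(u)^2$ tends to $1/r(u)$ and to $1/\int_0^1r$, respectively. By \eqref{eqVar} it stays between $1/\max r$ and $1/\min r$. Consequently
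\[
S(\infty)-S(0+)=\log\int_0^1r-\int_0^1\log r.
\]
This equals $\KL(\mu\,\|\,\nu)$, since $\Psi$ maps $\mu$ to $\mathrm{d}u$ and $\nu$ to $r\dd u/\int_0^1r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmBias}]
Use the pair $(J_\delta,m_\delta)$ and put $\chi\coloneqq(\Psi^{-1})'$. By \eqref{eqCross}, $\cA_1(t)=\sqrt{2\pi/t}\int_0^1J_t\chi\dd u$. Let $\omega^*$ be the maximum of $\omega$ between $U_0$ and $U_\delta$. For $\delta'\in[\delta,2\delta]$, \eqref{eqLocal2} and \eqref{eqCross} give
\[
|\cA_1(\delta')-\cA_1(\delta)|\le\frac C{\sqrt\delta}\int_0^1J_\delta\,\omega\chi\dd u\le\frac C{\sqrt\delta}\E\bigl[|X_\delta-X_0|\,\omega^*\bigr]\le C\cA_2(\delta)\sqrt{\E(\omega^*)^2}.
\]
By definition of $\omega$, we have $|(\omega^2)'|\le\kappa\omega^2/g\le3\omega^2/J_\delta$. Another application of \eqref{eqCross} yields
\[
\E(\omega^*)^2\le\E\,\omega(U_0)^2+\E\Bigl|\int_{U_0}^{U_\delta}|(\omega^2)'|\dd u\Bigr|\le7\|\omega\|^2.
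\]
Now \eqref{eqBias1} follows from Lemma~\ref{lemAverage} and \eqref{eqDeficit}.

For \eqref{eqBias2}, apply \eqref{eqBias1} along $\delta,2\delta,4\delta,\ldots,\delta'$ and use $\cA_2(2^j\delta)\le\cA_2(\delta)$. By Theorem~\ref{thmConverse}(iii), each term $\sqrt{2-L(2^j\delta)}$ is at most $C$ times the integral over an adjacent dyadic interval contained in $[\delta,\delta']$. In case (P), the same bound on $\cA_2$ gives uniform integrability, so $\cA_1(2^j\delta)\to\Ah$ as $j\to\infty$.
\end{proof}

\section{The estimation method}\label{secMethod}

Let $x_0,x_\Delta,\ldots,x_{N\Delta}$ be the data and $T\coloneqq N\Delta$, with $\Delta\le1$ and $T\ge8$. Our results suggest two changes to the procedure of \cite{LSTW26}. First, the estimator should use absolute increments. Second, a multiscale diffusion has several Brownian ranges, among them the microscopic one, so the selected range should be connected to the macroscopic scale. We achieve this by a top-down search as in Lepski's method \cite{Lep90}, in which only signs of increments are inspected.

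\begin{algorithm}[Subsampling rate selection by runs]\label{algMain}\ \\
\textbf{Output:} Subsampling factor $k^*$ and estimate $\hat A^*$.\\
\textbf{Input:} The data, the step size $\Delta$, and an upper bound $B>0$ for the mean of $(F/A)^2$ in the effective model.
\begin{itemize}
\item[1.] Let $\mathcal K$ be the set of all $k\in\{1,2,4,\ldots\}$ with $T^{-1/3}\le k\Delta\le1$.
\item[2.] For $k\in\mathcal K$, count the total number $M(k)$ of monotone runs in the $k$ subsamples of step size $k\Delta$, and set $\hat L(k)\coloneqq(N+1-k)/M(k)$.
\item[3.] Let $k^*$ be the smallest element of $\mathcal K$ such that $\hat L(k)\ge2-3Bk\Delta$ for all $k\in\mathcal K$ with $k\ge k^*$. If there is none, set $k^*\coloneqq\max\mathcal K$.
\item[4.] Return $k^*$ and $\hat A^*\coloneqq\hat A(k^*)$, where
\[
\hat A(k)\coloneqq\sqrt{\frac\pi{2k\Delta}}\;\frac1{N+1-k}\sum_{n=0}^{N-k}|x_{(n+k)\Delta}-x_{n\Delta}|.
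\]
\end{itemize}
\end{algorithm}

\begin{theorem}[Consistency]\label{thmConsistent}
Let $X^\varepsilon$, $\varepsilon\ge0$, be diffusions of type (E) with coefficients $F^\varepsilon$ and $A^\varepsilon$. Suppose that
\begin{itemize}
\item[(a)] $A^0$ is constant and $\E F^0(X_0^0)^2\le B(A^0)^2$;
\item[(b)] $X^\varepsilon\to X^0$ in law on $C[0,2]$ as $\varepsilon\to0$;
\item[(c)] the spectral gaps of the $X^\varepsilon$ are bounded away from $0$, and $\sup_\varepsilon\E A^\varepsilon(X_0^\varepsilon)^2<\infty$.
\end{itemize}
If $x_{n\Delta}=X^\varepsilon_{n\Delta}$, then $\hat A^*\to A^0$ in probability as $\varepsilon\to0$, $\Delta\to0$ and $T\to\infty$, at arbitrary relative speeds.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $B$, $A^0$ and the bounds in (c). Subtracting the SDE of the time-reversed path from that of the path writes $X^\varepsilon_t-X^\varepsilon_0$ as half the difference of two equally distributed stochastic integrals. Hence $\cA_2^\varepsilon(t)^2\le\E A^\varepsilon(X_0^\varepsilon)^2\le C$.

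We have $M(k)=k+\#\{0\le n\le N-2k:(x_{(n+k)\Delta}-x_{n\Delta})(x_{(n+2k)\Delta}-x_{(n+k)\Delta})<0\}$. So $\hat A(k)$, and $1/\hat L(k)$ up to an error $O(1/T)$, are averages of time shifts of a functional that has bounded variance and depends on a time interval of length at most $2$. By the spectral gap, both averages have variance at most $C/T$. Consider the event that
\[
|\hat L(k)-L^\varepsilon(k\Delta)|\le\tfrac12Bk\Delta\quad\text{and}\quad|\hat A(k)-\cA_1^\varepsilon(k\Delta)|\le T^{-1/4}\qquad\text{for all }k\in\mathcal K.
\]
Since $1\le L^\varepsilon\le2$, Chebyshev's inequality bounds the probability of its complement by $CT^{-1/3}+CT^{-1/2}\log T$. We work on this event.

For $X^0$ started at $x$, Girsanov's theorem and Pinsker's inequality give $m_t(\Psi(x))^2\le\E_x\int_0^t(F^0(X^0_s)/A^0)^2\dd s$. By \eqref{eqDeficit}, $2-L^0(t)\le2Bt$. The triangle inequality gives $|\cA_1^0(t)-A^0|\le A^0\sqrt{\pi Bt/2}$.

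Fix $t_0\in(0,1/2)$. The increments of $X^0$ have no atoms and second moments are bounded. So (b) implies that $L^\varepsilon\to L^0$ and $\cA_1^\varepsilon\to\cA_1^0$ uniformly on $[t_0,1]$. Eventually, therefore, every $k\in\mathcal K$ with $k\Delta\ge t_0$ passes the test in Step 3, and there is $k_1\in\mathcal K$ with $k_1\Delta\in[t_0,2t_0]$. Then $k^*\le k_1$, and $2-L^\varepsilon(k\Delta)\le4Bk\Delta$ for all $k\in\mathcal K$ with $k\ge k^*$. Summing \eqref{eqBias1} over the dyadic step sizes from $k^*\Delta$ to $k_1\Delta$ gives
\[
|\hat A^*-\cA_1^\varepsilon(k_1\Delta)|\le T^{-1/4}+C\sqrt{t_0}.
\]
Thus $|\hat A^*-A^0|\le C\sqrt{t_0}+o(1)$, and $t_0$ was arbitrary.
\end{proof}

\section{Application to multiscale Langevin dynamics}\label{secApp}

We consider $\mathrm{d}X_t=-V'(X_t)\dd t+A\dd W_t$ with a smooth potential $V$ and constant $A$. The scale and speed densities are proportional to $e^{2V/A^2}$ and $e^{-2V/A^2}$.

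\subsection{Periodic potentials}

Let $V$ be periodic, and let $Z_\pm$ be the mean of $e^{\pm2V/A^2}$ over a period. Then $\Ah^2=A^2/(Z_+Z_-)$. Inserting the two densities gives
\[
\KL(\mu\,\|\,\nu)=2\log\frac A{\Ah}+2\KL(\mu\,\|\,\mathrm{Unif}[0,\ell))\le\frac{4(\max V-\min V)}{A^2}.
\]
By Theorem~\ref{thmArea},
\[
c\log\frac A{\Ah}\le\int_0^\infty\bigl(2-L(\delta)\bigr)\frac{\mathrm{d}\delta}\delta\le C\,\frac{\max V-\min V}{A^2}.
\]
The ratio $A/\Ah$ is the factor by which an estimator errs on finely sampled data without subsampling. Such an error always leaves an area under the run curve that is at least proportional to its logarithm, however many scales the potential contains.

\subsection{Confining potentials with unknown microstructure}\label{subsecConf}

Let $V=V_0+V_\varepsilon$. We assume that $V_0$ is uniformly convex outside a compact set and that $V_0'$ has polynomial growth. Of the smooth perturbations $V_\varepsilon$ we assume only that they are uniformly bounded and that $e^{\pm2V_\varepsilon/A^2}$ converge weak-$*$ to constants $Z_\pm$. This includes periodic, quasi-periodic and bounded stationary ergodic microstructures, and it requires no rate of convergence.

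The scale functions and the speed measures then converge. So the stationary processes converge in law \cite{Sto63} to the stationary solution of
\[
\mathrm{d}X^0_t=-\frac{V_0'(X^0_t)}{Z_+Z_-}\dd t+\frac A{\sqrt{Z_+Z_-}}\dd W_t.
\]
A bounded change of the potential changes the spectral gap by a bounded factor \cite{HS87}. As $Z_+Z_-\ge1$, Theorem~\ref{thmConsistent} applies with any $B\ge\E V_0'(X_0^0)^2/A^2$. Algorithm~\ref{algMain} therefore recovers $A/\sqrt{Z_+Z_-}$ without using $\varepsilon$ or the form of $V_\varepsilon$.

\begin{remark}[A bound on the drift is needed]
No estimator is consistent in the sense of Theorem~\ref{thmConsistent} for all $B$ at once. Take $V_\varepsilon(x)=\sin(x/\varepsilon)$. For fixed $\varepsilon$, the constant family $X^\varepsilon$ satisfies the hypotheses with some $B$, so such an estimator would converge to $A$ as $\Delta\to0$ and $T\to\infty$. Along a diagonal sequence with $\varepsilon\to0$ it would then converge to $A$ instead of $A/\sqrt{Z_+Z_-}<A$.
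\end{remark}

\subsection{Runs do not control the quadratic variation}\label{subsecQV}

Let $A=\sqrt2$ and $V_j(x)=a(x)\sin(2\pi jx)$, where $a$ is smooth and $1$-periodic. As $j\to\infty$, both $e^{V_j}$ and $e^{-V_j}$ converge weak-$*$ to
\[
Z(x)\coloneqq\int_0^1e^{a(x)\sin(2\pi y)}\dd y.
\]
The processes converge in law to the diffusion with generator $(Z^{-1}\partial_x)^2$, for which $\int_0^{X_t}Z$ is a Brownian motion with variance parameter $2$. For this limit,
\[
L\equiv2,\qquad\cA_1\equiv\Ah=\cA_2(\infty),\qquad\frac{\cA_2(0+)^2}{\cA_2(\infty)^2}=\int_0^1Z\int_0^1\frac1Z.
\]
The last ratio can be made arbitrarily large by the choice of $a$. The time reversal argument in the proof of Theorem~\ref{thmConsistent} bounds all moments of the increments uniformly in $j$. Hence $L$, $\cA_1$ and $\cA_2$ converge locally uniformly in $\delta\in(0,\infty)$ as $j\to\infty$. So even for additive noise, the quadratic variation can change by an arbitrarily large factor over a fixed range of step sizes on which $L$ is arbitrarily close to $2$.

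\section{Conclusion and outlook}

For scalar diffusions, the criterion $L(\delta)\approx2$ of \cite{LSTW26} is both necessary and sufficient for the subsampled process to be locally a Gaussian random walk in rank coordinates. The deficit $2-L(\delta)$ measures the squared error up to absolute factors. It also controls the bias of the estimator based on absolute increments, which leads to a consistent choice of the subsampling rate from signs alone.

Our constants have not been evaluated numerically, and we have proved no convergence rate for Algorithm~\ref{algMain}. The results do not cover observations with hidden variables, such as the angle in the fiber lay-down model of \cite{LSTW26}. By Remark~\ref{remHidden}, a general converse in that setting cannot rest on a single step size. It remains open under which conditions a long range of step sizes suffices.

\appendix

\section{Green's functions and integral kernels}\label{secAppendix}

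For $z\notin(-\infty,0]$ we have
\begin{equation}\label{eqSector}
\operatorname{Re}\bigl(e^{-i\arg(z)/2}Q_z(\psi)\bigr)=\cos\bigl(\tfrac12\arg z\bigr)\,Q_{|z|}(\psi).
\end{equation}
So $G^\rho_z$ exists by the Lax--Milgram theorem, and $|Q_z|\ge cQ_1$ for $z\in\Sigma$.

\begin{lemma}\label{lemGreen}
Let $z\in\Sigma$.
\begin{itemize}
\item[(a)] We have $|G_z^\rho(u,v)|^2\le C\,G_1^\rho(u,u)\,G_1^\rho(v,v)$.
\item[(b)] If $\psi''=z\rho\psi$ on an interval of length $l$, then $\sup|\psi'|\le(2/l+|z|\int\rho)\sup|\psi|$ on that interval. Consequently each of the derivatives $\partial_u$, $\partial_v$ of $G^\rho_z(u,v)$, $u\neq v$, costs one such factor.
\item[(c)] If $\rho$ is regular, then \eqref{eqDecay} holds.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\psi=G_z^\rho(\cdot,v)$. By \eqref{eqSector} and \eqref{eqVar},
\[
cQ_1(\psi)\le|Q_z(\psi)|=|\psi(v)|\le\sqrt{G_1^\rho(v,v)Q_1(\psi)}.
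\]
Now use $|\psi(u)|^2\le G_1^\rho(u,u)Q_1(\psi)$.

(b) The mean of $\psi'$ has modulus at most $2\sup|\psi|/l$, and the variation of $\psi'$ is at most $|z|\sup|\psi|\int\rho$. For $u<v$, apply this to the two factors of $G_z^\rho$ on $[u-l,u]$ and on $[v,v+l]$.

(c) On every interval of length $40$ we have $\min|\psi|^2\le4\int\rho|\psi|^2$. Hence $Q_1(\psi)\ge c\|\psi\|_{H^1}^2$. Let $\varphi\coloneqq\min(|\cdot-v|,M)$ and $\chi\coloneqq e^{\gamma\varphi}G_z^\rho(\cdot,v)$. Testing the equation for $G_z^\rho(\cdot,v)$ with $e^{\gamma\varphi}\overline\chi$ gives
\[
|Q_z(\chi)|\le|\chi(v)|+C\gamma\|\chi\|_{H^1}^2.
\]
For a small absolute $\gamma$ it follows that $\sup|\chi|\le C\|\chi\|_{H^1}\le C$. Let $M\to\infty$ and apply (b) with $l=1$.
\end{proof}

\begin{lemma}\label{lemKernel}
Let $K$ be a continuous kernel on $\R^2$ whose derivatives $\partial_u^a\partial_v^bK$, $a,b\in\{0,1\}$, exist off the diagonal and extend continuously to it from each side. For $\alpha>0$ put
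\[
[K]_\alpha\coloneqq\max_{a,b\in\{0,1\}}\ \sup_{u\ne v}\ e^{\alpha|u-v|}\,|\partial_u^a\partial_v^bK(u,v)|.
\]
Then $\|K\|_{H^{-1}\to H^1}\le C_\alpha[K]_\alpha$.
\end{lemma}

\begin{proof}
Write $f=f_0+f_1'$ with $\|f_0\|_{L^2}^2+\|f_1\|_{L^2}^2=\|f\|_{H^{-1}}^2$. Then
\[
Kf(u)=\int(Kf_0-\partial_vK\,f_1)\dd v,\qquad(Kf)'(u)=\int(\partial_uK\,f_0-\partial_u\partial_vK\,f_1)\dd v-j(u)f_1(u),
\]
where $j(u)$ is the jump of $\partial_vK$ across the diagonal, so that $|j|\le2[K]_\alpha$. Young's inequality bounds the integrals in $L^2$.
\end{proof}

\end{document}
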